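# Embedded Gaussian unitary ensembles for two fermion species at finite filling: volume law for proton–neutron entanglement at nonzero energy density

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the entanglement between the two species in the eigenstates of the fermionic embedded ensemble EGUE($k:\pi\nu$). The body rank $k\ge2$ is fixed, and the numbers of particles and holes of each species are proportional to the total number $N$ of single particle states. The random $\pi\nu$ force may be weak, but its strength is fixed on the scale that makes the energy extensive. Bounded mean fields and like-particle pairing forces may be added.

We prove that, for large $N$ and with probability at least $1-e^{-N}$, every eigenstate with energy $uN$ relative to the centroid has entanglement entropy at least $c|u|^{24}N-1$. Hence the volume law holds without exception at every nonzero energy density. The same bound holds for the relative entropy of entanglement of every stationary state, and Gibbs states have extensive entanglement at every finite temperature. No volume law is proved at the center of the spectrum.

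## I. Introduction

Embedded random matrix ensembles model finite interacting systems, such as nuclei and quantum dots, by a random few-body force acting in a many-particle space [1–4]. Their eigenvalue densities are now well studied. For two species, protons ($\pi$) and neutrons ($\nu$), Vyas and Kota [5] derived low order moments of the ensemble EGUE($k:\pi\nu$) and found them close to those of a $q$-normal distribution; see [6,7] for later work on this form. They left the structure of the eigenfunctions for future study.

The basic structural question for two species is how well an eigenfunction factorizes into proton and neutron parts. It is basis independent, and it decides the cost of shell model methods that keep only a limited number of factors [8–10]. Johnson and Gorton [9] computed the proton–neutron entanglement entropy numerically for realistic and for random two-body forces. Typical entanglement between species is studied in [11]. An eigenstate of a few-body Hamiltonian, however, depends on only polynomially many random numbers and cannot be assumed to be a random vector.

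The closest rigorous results concern the one-species SYK model. Its eigenvectors are delocalized [12,13], and its low energy states cannot be described by various simple variational families [14,15]. Nanda and Wang [16], following the strategy of He [12], proved a volume law for all eigenstates of the quartic model across a partition of the modes. Their argument rotates the modes by a symmetry of the ensemble.

These methods do not apply to the partition into species. The symmetry group $U(N_1)\times U(N_2)$ of EGUE($k:\pi\nu$) leaves the $\pi\nu$ entanglement unchanged. The union bound of [15] is also unavailable, since one product of a proton state and a neutron state already has exponentially many parameters.

In this paper we consider $m_1$ protons in $N_1$ single particle (sp) states and $m_2$ neutrons in $N_2$ sp states, with $N=N_1+N_2$ large. We assume fixed $k$, particle and hole numbers proportional to $N$, and a random $\pi\nu$ force of fixed strength; the precise conditions are (A1)–(A3) below. We prove that, with probability at least $1-e^{-N}$, all eigenstates satisfy

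$$
S(\Psi)\ \ge\ c\,|u|^{24}N-1,\qquad u=\frac{E-E_c}{N}. \tag{1}
$$

Here $S$ is the $\pi\nu$ entanglement entropy, $E$ is the eigenvalue and $E_c$ is the ensemble averaged centroid. Since $S\le N\ln2$, the order in $N$ is optimal for fixed $u\ne0$. The result covers the ground state and excludes weakly entangled exceptional eigenstates at every finite temperature. It does not cover the window $E-E_c=o(N)$, where most eigenvalues lie.

The proof has three parts. The first is a virial formula, in the spirit of the positive commutator method [17,18]. The second is a bound on nested commutators, using their expansion in trees, which is familiar from operator growth [19]. The third shows that the remainder in the virial formula is small in every weakly entangled state. For this we replicate both species, adapting the idea of symmetric extensions [20,21], and use the Pauli principle among the replicas.

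Section II defines the ensemble and collects known results. Section III derives the virial formula, and Section IV bounds its remainder. Section V gives the results for eigenstates. Section VI extends them to mixed states and time evolution. Section VII contains conclusions.

## II. Preliminaries

### A. Definition of the ensemble

Let $c_x^\dagger,c_x$ be fermion operators for the $N$ sp states. The $(m_1,m_2)$ space is $\mathcal H_1\otimes\mathcal H_2$, of dimension $d=\binom{N_1}{m_1}\binom{N_2}{m_2}$. Its normalized trace is $\langle\cdot\rangle^{m_1,m_2}$. An overline denotes the ensemble average.

For $i+j=r$, let $\mathbf x,\mathbf y$ run over all $r$-tuples consisting of $i$ proton labels followed by $j$ neutron labels. Let $G(i,j)$ be independent GUE matrices with $\overline{G_{\mathbf{xy}}G_{\mathbf x'\mathbf y'}}=\delta_{\mathbf x\mathbf y'}\delta_{\mathbf y\mathbf x'}$. Put

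$$
H(i,j)=\frac{N^{1/2-r}}{i!\,j!}\sum_{\mathbf x,\mathbf y}G_{\mathbf{xy}}(i,j)\,w_{\mathbf{xy}},\qquad
w_{\mathbf{xy}}=c^\dagger_{x_1}\cdots c^\dagger_{x_r}c_{y_r}\cdots c_{y_1}. \tag{2}
$$

The compression of a GUE matrix to antisymmetric states is again a GUE matrix. Thus (2) is the $(i,j)$ part of the Hamiltonian of [5], with variance $N^{1-2r}$. Write $H_{1,r}=v(r,0)H(r,0)$ and $H_{2,r}=v(0,r)H(0,r)$. Our Hamiltonian is

$$
H=H_0+V,\qquad H_0=D+\sum_{s=1}^2\sum_{r=1}^kH_{s,r},\qquad
V=\sum_{\substack{i,j\ge1\\ i+j\le k}}v(i,j)H(i,j). \tag{3}
$$

The nonrandom part is $D=\sum_s(h_s+U_s)$, where

$$
h_s=\sum h^{(s)}_{xy}c_x^\dagger c_y,\qquad
U_s=\sum\tau^{(s)}_{xx';yy'}c_x^\dagger c_{x'}^\dagger c_{y'}c_y \tag{4}
$$

act on species $s$. The coefficient matrices are Hermitian, and $\tau^{(s)}$ is antisymmetric in each pair of indices. The centroid is $E_c=\langle D\rangle^{m_1,m_2}$. Taking $D=0$ and keeping only $i+j=k$ gives EGUE($k:\pi\nu$), up to an overall factor.

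For a tensor $J$, let $\|J\|_\vee$ be the maximum of $|\sum J_{x_1\dots x_q}f^1_{x_1}\cdots f^q_{x_q}|$ over unit vectors $f^1,\dots,f^q$. Let $J^{\rm abs}$ be the tensor of absolute values of its entries. We fix $k\ge2$ and $\delta\in(0,1)$, and assume:

- **(A1)** $m_s\ge\delta N$ and $N_s-m_s\ge\delta N$ for $s=1,2$.
- **(A2)** $0\le v(i,j)\le1/\delta$ for all $(i,j)$, and $v(i,j)\ge\delta$ for at least one pair with $i,j\ge1$.
- **(A3)** $\|(h^{(s)})^{\rm abs}\|_\vee\le1/\delta$ and $\|(\tau^{(s)})^{\rm abs}\|_\vee\le1/(\delta N)$.

Condition (A3) allows bounded sp energies and pairing forces of strength $O(1/N)$. Throughout, $C$ and $c$ are positive constants depending only on $k$ and $\delta$, and $N\ge N_0(k,\delta)$. For a random operator we write

$$
\|X\|_p=\Big(\overline{\|X\|^p}\Big)^{1/p},
$$

where $\|X\|$ is the operator norm.

### B. Measures of $\pi\nu$ entanglement

A unit vector has a Schmidt decomposition $\Psi=\sum_n\sqrt{p_n}\,\psi_n\otimes\phi_n$ with $p_1\ge p_2\ge\cdots$. Its entanglement entropy is $S(\Psi)=-\sum p_n\ln p_n$. For a density matrix, the relative entropy of entanglement is

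$$
E_R(\rho)=\min_{\sigma\ \rm separable}\operatorname{tr}\rho\,(\ln\rho-\ln\sigma).
$$

It equals $S(\Psi)$ for a pure state [22]. Both $E_R$ and the Schmidt weights are invariant under $e^{-\mathrm itH_0}$.

Let $\mathcal P(Y)$ be the maximum of $\langle\psi\otimes\phi|Y|\psi\otimes\phi\rangle$ over unit vectors $\psi,\phi$. For Hermitian $X$, the Gibbs variational principle and the Golden–Thompson inequality give $\operatorname{tr}\rho X\le\operatorname{tr}\rho(\ln\rho-\ln\sigma)+\ln\operatorname{tr}\sigma e^X$. Therefore

$$
\operatorname{tr}\rho X\le E_R(\rho)+\ln\mathcal P(e^X). \tag{5}
$$

If $\Phi$ is a unit vector of Schmidt rank at most $\chi$, the triangle inequality for $\|e^{X/2}\Phi\|$ gives

$$
\langle\Phi|e^X|\Phi\rangle\le\chi\,\mathcal P(e^X). \tag{6}
$$

### C. Basic results from $U(N)$ algebra and for Gaussian matrices

Consider $m$ identical fermions in $n$ sp states. Every operator $B$ on their state space is a sum of irreducible $U(n)$ tensors $B^{(\lambda)}$ of rank $\lambda=0,1,\dots$. An $r$-body operator has only ranks $\lambda\le r$. The rank $\lambda$ space has dimension $d_\lambda=\binom n\lambda^2-\binom n{\lambda-1}^2$. Put

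$$
\Lambda^\lambda(n,m,r)=\binom{m-\lambda}{r}\binom{n-m+r-\lambda}{r}.
$$

Let $\hat H$ be EGUE($r$) with unit variance. The two covariance formulas of [23,24], recalled in Sec. II C of [5], give

$$
\overline{\hat HB\hat H}=\sum_\lambda\Lambda^\lambda(n,m,r)\,B^{(\lambda)}, \tag{7}
$$

$$
\overline{[\hat H^{(\lambda)}]^2}=\binom nm^{-1}\Lambda^\lambda(n,m,m-r)\,d_\lambda\ \le\ n^{r+\lambda}. \tag{8}
$$

The left side of (8) is a scalar by Schur's lemma. The inequality uses $\binom{m-\lambda}{m-r}\le n^{r-\lambda}$, $\binom{n-r-\lambda}{m-r}\le\binom nm$ and $d_\lambda\le n^{2\lambda}$.

A centered Gaussian Hermitian matrix $X$ of dimension $M$, with $\sigma^2=\|\overline{X^2}\|$, satisfies $\Pr(\|X\|\ge x)\le2Me^{-x^2/2\sigma^2}$ [25]. Hence, for $p\ge2$,

$$
\|X\|_p\le C\sigma\sqrt{p+\ln M}. \tag{9}
$$

## III. A virial formula with finite $(N_1,N_2)$

Let $\mathcal LB$ be the average of $[V,[V,B]]$ over the matrices in $V$, with $B$ held fixed. Suppose that $B$ acts on species $s$ and has rank $\lambda$. The covariance of $H(i,j)$ factorizes between the species, so (7) gives $\mathcal LB=\gamma_{s,\lambda}B$. Here

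$$
\gamma_{1,\lambda}=2\sum_{i,j\ge1}v^2(i,j)N^{1-2(i+j)}
\big[\Lambda^0(N_1,m_1,i)-\Lambda^\lambda(N_1,m_1,i)\big]\Lambda^0(N_2,m_2,j), \tag{10}
$$

and similarly for $s=2$. By (A1), $\Lambda^0(N_s,m_s,i)$ is of order $N^{2i}$. The ratio $\Lambda^\lambda/\Lambda^0$ is a product of $2i$ factors $1-\lambda/n$, each with $n$ of order $N$. Thus $\gamma_{s,0}=0$, and (A2) gives $c\le\gamma_{s,\lambda}\le C$ for $1\le\lambda\le k$.

We use this to invert $\mathcal L$ on $H_0-E_c$, up to a small error. The rank one part of $U_s$ is [26]

$$
U_s^{(1)}=\frac{4(m_s-1)}{N_s-2}\sum\tilde\tau_{xy}\,c_x^\dagger c_y, \tag{11}
$$

where $\tilde\tau$ is the traceless part of the matrix $\sum_z\tau^{(s)}_{xz;yz}$. By (A3), $\|\tilde\tau^{\rm abs}\|_\vee\le C$. Define

$$
K=\sum_{s=1}^2\left[\frac{h_s+U_s^{(1)}}{\gamma_{s,1}}+\frac{U_s-U_s^{(1)}}{\gamma_{s,2}}+\sum_{r=1}^k\frac{H_{s,r}}{\gamma_{s,r}}\right]. \tag{12}
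$$

This operator is Hermitian and independent of $V$. On the $(m_1,m_2)$ space,

$$
\mathcal LK=H_0-E_c+\Delta,\qquad
\Delta=\sum_{s,r}\sum_{\lambda<r}\Big(\frac{\gamma_{s,\lambda}}{\gamma_{s,r}}-1\Big)H_{s,r}^{(\lambda)}. \tag{13}
$$

By (8), each term of $\Delta$ has variance at most $CN^{1-r+\lambda}\le C$. So (9) gives

$$
\|\Delta\|_{2N}\le C\sqrt N. \tag{14}
$$

Now introduce the Hermitian operators

$$
A=\mathrm i[K,V],\qquad W=[V,[V,K]]-(H_0-E_c). \tag{15}
$$

Since $\mathrm i[V,A]=[V,[V,K]]$, every member of the ensemble satisfies

$$
\mathrm i[H,A]=H-E_c+R,\qquad R=W-V+\mathrm i[H_0,A]. \tag{16}
$$

The left side has expectation zero in an eigenstate. An eigenstate with energy density $u$ must therefore have $\langle R\rangle=-uN$. We show next that an extensive value of $\langle R\rangle$ requires extensive entanglement.

## IV. Bounds for weakly entangled states

### A. Replicas and tree operators

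Take $L$ copies of each species, with all fermion operators anticommuting between copies. The Fock space has dimension $2^{LN}$ and contains $\mathcal H^{[L]}=\mathcal H_1^{\otimes L}\otimes\mathcal H_2^{\otimes L}$. For a polynomial $O$ in the original fermion operators, $O_{ab}$ is the same polynomial in proton copy $a$ and neutron copy $b$. If $O$ conserves both particle numbers, $O_{ab}$ acts on $\mathcal H^{[L]}$ as $O$ on these two factors. We call each $c$ or $c^\dagger$ a *letter*, and a product of letters a *word*. Every word has norm at most one.

A *vertex* is a tensor with $2r$ slots, where $1\le r\le k$. Each slot is assigned a species, a copy, and the type creation or annihilation. The tensor is one of the following:

- $N^{1/2-r}G(i,j)$, or an independent copy of it;
- a nonrandom tensor $J$ with $\|J^{\rm abs}\|_\vee\le C_0N^{1-r}$, where $C_0$ is large enough to include (4) and (11).

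Join $n$ vertices into a tree. Each edge pairs a creation slot with an annihilation slot of the same species and copy, and identifies their indices. The unpaired slots are *legs*. Multiply the tensor entries by the word formed from the letters of the legs, in any fixed order, and sum over all indices. We call the result a *tree operator*. The same tensor may occur at several vertices.

Tree operators are even. Move the letters of one word past those of another, one at a time. Each nonzero anticommutator creates one edge between the two trees. Therefore *the commutator of two tree operators with $\ell$ and $\ell'$ legs is a signed sum of at most $\ell\ell'$ tree operators.* No loops arise, because we do not normal order.

A *bounded combination* is a linear combination whose absolute coefficients sum to at most $C$. The operators $V$, $A$ and $W-E_c$ are bounded combinations of trees with at most three vertices.

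**Lemma 1.** *Let $F=\sum_\mu P_\mu w_\mu$ be a finite sum. Suppose each $P_\mu$ is a nonnegative multiple of a monomial in the entries of independent GUE matrices, and each $w_\mu$ is a nonrandom $M\times M$ matrix of norm at most one. Then, for even $p$,*

$$
\|F\|_p\le M^{1/p}\Big\|\sum_\mu P_\mu\Big\|_p .
$$

*Proof.* Use $\|F\|^p\le\operatorname{tr}(F^\dagger F)^{p/2}$ and expand. The complex conjugate of a GUE entry is another entry. By Wick's formula, every product of the $P_\mu$ and their conjugates has nonnegative average. Each accompanying trace has modulus at most $M$. ∎

For a letter $z$ and an operator $B$ of definite parity, put $\partial_zB=zB-Bz$ if $B$ is even and $\partial_zB=zB+Bz$ if $B$ is odd. With $L=1$ and $|X|^2=X^\dagger X$, define

$$
\Theta(B)=\sum_{q=1}^{2k}\Big\|\sum_{z_1,\dots,z_q}|\partial_{z_q}\cdots\partial_{z_1}B|^2\Big\|.
$$

**Lemma 2.** *A tree operator $T$ with $n$ vertices satisfies, for even $p$,*

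$$
\|T\|_p\le2^{LN/p}\Big[C\big(1+\sqrt{np/N}\big)\Big]^nN. \tag{17}
$$

*If $L=1$ and $B$ is a bounded combination of trees with at most two vertices, then*

$$
\|\Theta(B)\|_{2N}\le CN. \tag{18}
$$

*Proof.* Let $\zeta$ be the maximum of $C_0$ and the numbers $N^{-1/2}\|G\|_\vee$ for the GUE matrices involved. Up to a factor two, $\|G\|_\vee$ is a maximum over a net of $e^{CN}$ tuples of unit vectors. For each tuple the multilinear form is a complex Gaussian with second absolute moment one. A union bound gives $\|\zeta\|_p\le C(1+\sqrt{p/N})$.

A tree with vertex ranks $r_1,\dots,r_n$ has $\ell=2\sum r_l-2(n-1)$ legs. Replace its nonrandom tensors by their absolute values and contract the edges. By the Cauchy–Schwarz inequality, $\|\cdot\|_\vee$ is submultiplicative when two tensors are joined by one edge. So the resulting tensor $J_T$ satisfies

$$
\|J_T\|_\vee\le\zeta^nN^{\sum(1-r_l)}=\zeta^nN^{1-\ell/2}.
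$$

Apply Lemma 1 to $T$, absorbing the phases of nonrandom entries into the words. The scalar sum is $J_T$ evaluated on $\ell$ vectors $(1,\dots,1)$, each of length at most $\sqrt N$. Its modulus is at most $\zeta^nN$. This proves (17).

The operator $\partial_{z_q}\cdots\partial_{z_1}T$ is a signed sum of at most $C$ operators $T_{\mathbf x}$. Each is obtained by choosing $q$ legs, fixing their indices $\mathbf x$, and deleting their letters. It suffices to treat one choice of legs.

For $\sum_{\mathbf x}T_{\mathbf x}^\dagger T_{\mathbf x}$, the scalar sum in Lemma 1 is $\sum_{\mathbf x}|J'_{\mathbf x}|^2$, where $J'$ is $J_T$ with the other legs summed. We have $\|J'\|_\vee\le\zeta^nN^{1-q/2}$. Fixing all but one index gives

$$
\sum_{\mathbf x}|J'_{\mathbf x}|^2\le N^{q-1}\|J'\|_\vee^2\le\zeta^{2n}N .
$$

Lemma 1 with $p=2N$ proves (18). ∎

In particular $|E_c|\le\|D\|\le CN$. Taking $L=1$ and $p=2N$ in (17), Markov's inequality shows that

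$$
\|V\|,\ \|A\|,\ \|W\|,\ \|H-E_c\|,\ \|[H,A]\|,\ \|[H,[H,A]]\|,\ \|[H_0,[H_0,A]]\|\ \le\ CN \tag{19}
$$

except with probability $Ce^{-2N}$.

### B. Sums over replicas

The triangle inequality gives $\|\sum_{a,b}O_{ab}\|\le CL^2N$ for $O=V,A,W$. The Pauli principle improves this by a factor $\sqrt L$.

**Lemma 3.** *Fix a species. Let $z_x^a$ be its creation operators in copy $a$, or else its annihilation operators. For any vectors $\xi_1,\dots,\xi_L$,*

$$
\sum_x\Big\|\sum_az_x^a\xi_a\Big\|^2\le(N+L)\sum_a\|\xi_a\|^2. \tag{20}
$$

*Proof.* For creation operators the left side is $\langle\xi|N_s-\Omega|\xi\rangle$, where

$$
\xi=\sum_a|a\rangle\otimes\xi_a,\qquad
\Omega=\sum_{a,b}|a\rangle\langle b|\otimes\sum_xc_x^{b\dagger}c_x^a .
$$

On states with $n$ particles of this species, $\Omega$ is the sum of the $n$ transpositions that exchange the auxiliary copy label with the copy label of a particle. This is a Jucys–Murphy element acting on $(\mathbb C^L)^{\otimes(n+1)}$. Its eigenvalues are contents (column number minus row number) of boxes of Young diagrams [27]. By Schur–Weyl duality these diagrams have at most $L$ rows. So $\Omega\ge1-L$.

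The particle–hole transformation gives the statement for annihilation operators. ∎

**Lemma 4.** *For $O\in\{V,A,W\}$ and $L^2\le N$, on $\mathcal H^{[L]}$,*

$$
\Big\|\sum_{a,b=1}^LO_{ab}\Big\|_{2N}\le CL^{3/2}N. \tag{21}
$$

*Proof.* Fix a type $(i,j)$ with $i,j\ge1$ and put $r=i+j$. Letters of different species anticommute. So in a word containing both species we can bring the first proton letter $z_x^a$ and the first neutron letter $\tilde z_{x'}^b$ to the front, at the cost of a sign. Two applications of (20) give

$$
\sum_{x,x'}\Big\|\sum_{a,b}z_x^a\tilde z_{x'}^b\,\xi_{ab}\Big\|^2\le4N^2\sum_{a,b}\|\xi_{ab}\|^2. \tag{22}
$$

*The operator $V$.* Let $X=\sum_{a,b}H(i,j)_{ab}$. For a unit vector $\xi$, (22) gives

$$
\langle\xi|\overline{X^2}|\xi\rangle\le N^{1-2r}\sum_{\mathbf x,\mathbf y}\Big\|\sum_{a,b}(w_{\mathbf{xy}})_{ab}\,\xi\Big\|^2
\le N^{1-2r}\cdot4N^2\cdot N^{2r-2}L^2=4L^2N .
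$$

Now (9), with $\ln M\le LN$, proves (21) for $V$.

*Commutators with $V$.* Let $B$ be even, Hermitian and independent of $V$, and let $X=\mathrm i\sum_{a,b}[H(i,j),B]_{ab}$. Conditionally on $B$,

$$
\langle\xi|\overline{X^2}|\xi\rangle\le N^{1-2r}\sum_{\mathbf x,\mathbf y}\Big\|\sum_{a,b}[w_{\mathbf{xy}},B]_{ab}\,\xi\Big\|^2. \tag{23}
$$

Moving $B$ to the right through a word $w$ of length $2r$ gives

$$
[w,B]=\sum_{\emptyset\ne I\subseteq\{1,\dots,2r\}}\pm\,w_{I^c}\,\partial_IB .
$$

Here $w_{I^c}$ is $w$ with the letters at positions $I$ deleted, and $\partial_I$ applies $\partial_z$ for those letters in turn. The signs depend only on $I$. There are at most $4^k$ terms, so we estimate each separately in (23).

If $|I|=1$, the word $w_{I^c}$ still contains both species, because $w$ has at least two letters of each. Use (22) for two indices and $\Theta(B)$ for the index in $I$. The other $2r-3$ indices are free. The contribution is at most

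$$
N^{1-2r}\cdot4N^2\cdot N^{2r-3}L^2\,\Theta(B)=4L^2\,\Theta(B).
$$

If $|I|\ge2$, use the Cauchy–Schwarz inequality in $(a,b)$. The contribution is at most

$$
N^{1-2r}\cdot L^4N^{2r-2}\,\Theta(B)\le L^2\,\Theta(B).
$$

Apply (9) conditionally on $B$ and sum over the types. If $B$ satisfies (18), we obtain

$$
\Big\|\sum_{a,b}[V,B]_{ab}\Big\|_{2N}\le CL^{3/2}N. \tag{24}
$$

The choice $B=K$ proves (21) for $A$.

*The operator $W$.* We use the standard Gaussian decoupling argument. Let $V'$ be an independent copy of $V$, and put $\mathcal B(V,V')=\sum_{a,b}[V,[V',K]]_{ab}$. Equation (24) with $B=\mathrm i[K,V']$ gives $\|\mathcal B(V,V')\|_{2N}\le CL^{3/2}N$.

The operators $V_\pm=(V\pm V')/\sqrt2$ are again independent copies of $V$, and

$$
\mathcal B(V,V)-\mathcal B(V',V')=\mathcal B(V_+,V_-)+\mathcal B(V_-,V_+).
$$

By (13), the average of the left side over $V'$ is $\sum_{a,b}(W-\Delta)_{ab}$ on $\mathcal H^{[L]}$. Jensen's inequality bounds its $\|\cdot\|_{2N}$ norm by $CL^{3/2}N$. By (14), the sum of the $\Delta_{ab}$ contributes at most $CL^2\sqrt N\le CL^{3/2}N$. ∎

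### C. Product states

**Lemma 5.** *There is $c_1>0$ such that the following holds with probability at least $1-e^{-N}$. The bounds (19) are valid and, for all $O\in\{V,A,W\}$ and all even $L$ with $2\le L\le\sqrt N$,*

$$
\ln\mathcal P\big(e^{\pm y_LO}\big)\le CL^{-6}N,\qquad y_L=c_1L^{-11/2}. \tag{25}
$$

*Proof. Step 1: passing to replicas.* Fix a real $y$ and unit vectors $\psi,\phi$. Put $Z=\langle\psi\otimes\phi|e^{yO}|\psi\otimes\phi\rangle$ and $X_{ab}=e^{yO_{ab}}$. Define the partial expectations

$$
\mathcal T_1=\langle\phi|e^{yO}|\phi\rangle\ \text{ on }\mathcal H_1,\qquad
\mathcal T_2=\langle\psi|X_{11}X_{12}\cdots X_{1L}|\psi\rangle\ \text{ on }\mathcal H_2^{\otimes L}.
$$

The operator $\mathcal T_1$ is positive, and each neutron copy occurs once in $\mathcal T_2$. Hence

$$
Z^L\le\langle\psi|\mathcal T_1^L|\psi\rangle=\langle\phi^{\otimes L}|\mathcal T_2|\phi^{\otimes L}\rangle\le\|\mathcal T_2\|.
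$$

Using a new proton copy for each factor, we can write

$$
(\mathcal T_2^\dagger\mathcal T_2)^{L/2}=\langle\psi^{\otimes L}|Y(y)|\psi^{\otimes L}\rangle .
$$

Here $Y(y)$ is the product of all $X_{ab}$, taken row by row in $a$, with $b$ decreasing in odd rows and increasing in even rows. The left side has norm $\|\mathcal T_2\|^L$. Therefore

$$
\mathcal P(e^{yO})^{L^2}\le\|Y(y)\|, \tag{26}
$$

with the norm taken on $\mathcal H^{[L]}$.

*Step 2: expanding the ordered product.* Number the pairs $(a,b)$ in this order by $\alpha=1,\dots,L^2$. Then $Y'(y)=Q(y)Y(y)$, where

$$
Q(y)=\sum_\alpha e^{y\operatorname{ad}O_1}\cdots e^{y\operatorname{ad}O_{\alpha-1}}O_\alpha=\sum_{n\ge0}y^nQ_n .
$$

Gronwall's inequality gives

$$
\ln\|Y(y)\|\le\sum_{n\ge0}|y|^{n+1}\|Q_n\|. \tag{27}
$$

We have $Q_0=\sum O_{ab}$. By Lemma 4 and Markov's inequality, $\|Q_0\|\le CL^{3/2}N$ except with probability $e^{-2N}$.

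For $n\ge1$, $Q_n$ is a combination of $n$-fold nested commutators of the $O_\alpha$. Its coefficients are nonnegative and sum to at most $L^{2(n+1)}/n!$. The $l$-th commutation involves trees with at most $6k$ and $6kl$ legs. So each nested commutator is a combination of trees with at most $3(n+1)$ vertices, with total absolute coefficient at most $C^{n+1}n!$. For $Q_n$ the total is at most $(CL^2)^{n+1}$.

*Step 3: bounding the coefficients.* For $1\le n\le N$, take $p=2\lceil LN/(n+1)\rceil$. Then $2LN\le(n+1)p\le6LN$, and (17) gives $\|Q_n\|_p\le(CL^{7/2})^{n+1}N$. Markov's inequality, with a factor $e^{n+1}$, shows that

$$
\|Q_n\|\le(C_1L^{7/2})^{n+1}N \tag{28}
$$

except with probability $e^{-(n+1)p}\le e^{-2N}$.

For $n>N$ we use (19) directly:

$$
\|Q_n\|\le\frac{L^{2(n+1)}\,2^n\,(CN)^{n+1}}{n!}.
$$

Since $N^n/n!\le e^N\le e^n$, (28) holds here too, after increasing $C_1$.

Over all $O$, $L$ and $n$, the discarded events have total probability at most $CN^{3/2}e^{-2N}\le e^{-N}$. Take $c_1=1/(2C_1)$. Then (27) and (28) give

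$$
\ln\|Y(\pm y_L)\|\le Cy_LL^{3/2}N+2(C_1L^{7/2}y_L)^2N\le CL^{-4}N .
$$

Together with (26), this proves (25). ∎

We denote the event of Lemma 5 by $\mathcal G$. On $\mathcal G$ the bound holds for all product states, including those that depend on the Hamiltonian.

### D. The remainder in the virial formula

**Proposition 6.** *On $\mathcal G$, let $1/N\le\kappa\le2$ and $\eta=\kappa^{1/12}$.*

*(a) Every density matrix with $E_R(\rho)\le\kappa N$ satisfies $|\operatorname{tr}\rho R|\le C\sqrt\eta\,N$.*

*(b) Every unit vector $\Phi$ of Schmidt rank at most $e^{\kappa N}$ satisfies $\|A\Phi\|\le C\eta N$ and $\|R\Phi\|\le C\sqrt\eta\,N$.*

*Proof.* Take $L=2\lceil\kappa^{-1/6}\rceil$, so that $L^2\le N$ for large $N$. Then $y=y_L\ge c\kappa^{11/12}$, and $\ln\mathcal P(e^{\pm yO})\le C\kappa N$ for $O=V,A,W$.

In case (a), (5) gives $|\operatorname{tr}\rho O|\le C\kappa N/y\le C\eta N$.

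In case (b), (6) and $\kappa N\ge1$ give $\langle\Phi|e^{y|O|}|\Phi\rangle\le e^{C\kappa N}$. The spectral weight of $y|O|>C\kappa N+x$ in $\Phi$ is then at most $e^{-x}$. Hence $y\|O\Phi\|\le C\kappa N+\sqrt2$, and so $\|O\Phi\|\le C\eta N$.

It remains to treat $\mathrm i[H_0,A]$. By Taylor's formula and (19),

$$
\big\|e^{\mathrm itH_0}Ae^{-\mathrm itH_0}-A-t\,\mathrm i[H_0,A]\big\|\le Ct^2N .
$$

Evolution by $H_0$ preserves $E_R$ and the Schmidt rank. So the bounds just proved for $A$ also hold for $e^{\mathrm itH_0}Ae^{-\mathrm itH_0}$. In both cases $\mathrm i[H_0,A]$ therefore contributes at most $C(\eta/t+t)N$. Choose $t=\sqrt\eta$. ∎

We always have $E_R(\rho)\le\ln d\le N$. Taking $\kappa=(1+E_R(\rho))/N$ and using (16), we conclude that on $\mathcal G$ every density matrix satisfies

$$
\Big|\operatorname{tr}\rho\,\big(H-E_c-\mathrm i[H,A]\big)\Big|\le CN\left(\frac{1+E_R(\rho)}N\right)^{1/24}. \tag{29}
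$$

## V. Volume law for the eigenstates

### A. Entropy and Schmidt weights

**Theorem 1.** *Assume (A1)–(A3) and $N\ge N_0(k,\delta)$. With probability at least $1-e^{-N}$, every normalized eigenvector $\Psi$ of $H$, with eigenvalue $E=E_c+uN$, satisfies*

$$
S(\Psi)\ge c\,|u|^{24}N-1 .
$$

*If $u\ne0$, its Schmidt weights also satisfy*

$$
\sum_{n\le e^{\kappa N}}p_n\le\frac{C\kappa^{1/36}}{|u|}\qquad\text{for all }1/N\le\kappa\le1. \tag{30}
$$

*Proof.* We work on $\mathcal G$. The entropy bound is (29) for $\rho=|\Psi\rangle\langle\Psi|$, since the commutator has expectation zero.

For (30), let $\Phi$ be the normalized truncation of $\Psi$ to its first $\lfloor e^{\kappa N}\rfloor$ Schmidt terms. The left side of (30) is $\theta^2$, where $\theta=|\langle\Psi|\Phi\rangle|$. Put $\Phi_t=e^{-\mathrm itH}\Phi$. Then $|\langle\Psi|\Phi_t\rangle|=\theta$ for all $t$.

Let $\eta=\kappa^{1/12}$ and $A_t=A-t(H-E_c)$. By (16) and (19),

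$$
\big\|e^{\mathrm itH}A_te^{-\mathrm itH}-A-tR\big\|\le Ct^2N .
$$

Proposition 6(b) then gives $\|A_t\Phi_t\|\le C\eta N$ for $0\le t\le\sqrt\eta$.

For $\omega>0$, let $\Gamma_t=(A-tuN-\mathrm i\omega)^{-1}$. We have the identity

$$
1=\Gamma_tA_t+t\,\Gamma_t(H-E)-\mathrm i\omega\Gamma_t .
$$

Take its matrix element between $\Psi$ and $\Phi_t$. In the middle term, $\langle\Psi|\Gamma_t(H-E)=\langle\Psi|[\Gamma_t,H]$, and $\|[\Gamma_t,H]\|\le\|[A,H]\|/\omega^2$. So for $0\le t\le\sqrt\eta$,

$$
\theta\le\frac{C\eta N}\omega+\frac{CN}{\omega^2}+\omega\|\Gamma_t^\dagger\Psi\|. \tag{31}
$$

The spectral theorem for $A$ gives

$$
\int_{-\infty}^\infty\omega^2\|\Gamma_t^\dagger\Psi\|^2\,dt=\frac{\pi\omega}{|u|N}.
$$

Hence some $t\in[0,\sqrt\eta]$ has $\omega^2\|\Gamma_t^\dagger\Psi\|^2\le\pi\omega/(|u|N\sqrt\eta)$. Choose $\omega=\eta^{5/6}N$. Since $1/N\le\eta^{12}$ and $|u|\le C$, (31) gives $\theta^2\le C\eta^{1/3}/|u|$. This is (30). ∎

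Thus, at fixed nonzero energy density, any normalized sum of $e^{o(N)}$ proton–neutron products has vanishing overlap with every eigenstate, however the factors are chosen.

The theorem does not follow merely from the strength of the $\pi\nu$ coupling. Take $k=2$ and even $N_s,m_s$, and let $H_0$ be a pairing force of strength $1/N$ in each species. Write $V\propto\sum g_{ab}X_a\otimes Y_b$ in orthonormal bases of one-body operators, chosen so that the first $N_s(N_s+1)/2$ of them generate $Sp(N_s)$. Delete the terms in which neither factor is such a generator, about a quarter of the total. The remaining interaction annihilates the product of the two seniority zero states. That product is then an exact eigenstate with $|u|\ge c$ and $S=0$.

### B. A constraint valid throughout the spectrum

Any weakly entangled eigenstate, including one at the center, must have the infinite temperature values of extensive like-particle observables.

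**Theorem 2.** *Under the assumptions of Theorem 1, let $B$ be a given nonrandom operator of the same form as $D$, satisfying (A3). With probability at least $1-e^{-N}$, every normalized eigenvector satisfies*

$$
\big|\langle\Psi|B|\Psi\rangle-\langle B\rangle^{m_1,m_2}\big|\le CN\left(\frac{1+S(\Psi)}N\right)^{1/24}.
$$

*Proof.* Define $K_B$ by the nonrandom terms of (12), with $B$ in place of $D$. Then $\mathcal LK_B=B-\langle B\rangle^{m_1,m_2}$. Put $A_B=\mathrm i[K_B,V]$ and $W_B=[V,[V,K_B]]-B+\langle B\rangle^{m_1,m_2}$. We obtain

$$
\mathrm i[H,A_B]=B-\langle B\rangle^{m_1,m_2}+W_B+\mathrm i[H_0,A_B].
$$

Like $K$, the operator $K_B$ is a Hermitian bounded combination of one-vertex trees, independent of $V$. So Section IV applies to $A_B$ and $W_B$, with $\Delta=0$. Taking the expectation in $\Psi$ proves the claim. ∎

For example, an eigenstate with a macroscopic condensate of a given like-particle pairing mode obeys a volume law wherever it lies in the spectrum.

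## VI. Extension to mixed states and time evolution

For a density matrix put $u=(\operatorname{tr}\rho H-E_c)/N$ and $\rho(t)=e^{-\mathrm itH}\rho\,e^{\mathrm itH}$.

**Theorem 3.** *Under the assumptions of Theorem 1, with probability at least $1-e^{-N}$, the following hold for every $\rho$ with $u\ne0$.*

*(a) If $\rho$ commutes with $H$, or if the standard deviation of $H$ in $\rho$ is at most $c|u|$, then $E_R(\rho)\ge c|u|^{24}N-1$.*

*(b) For every $t_*\ge C/|u|$,*

$$
\frac1{t_*}\int_0^{t_*}E_R(\rho(t))\,dt\ge c\,|u|^{24}N-1 .
$$

*Proof.* We work on $\mathcal G$. In (a), $\operatorname{tr}\rho[H,A]$ vanishes in the first case. In general its modulus is at most $2\|A\|$ times the standard deviation of $H$. In the second case this is at most $|u|N/2$ for small $c$. Now use (29).

In (b), the time average of $\operatorname{tr}\rho(t)\,\mathrm i[H,A]$ equals $[\operatorname{tr}\rho(t_*)A-\operatorname{tr}\rho A]/t_*$. Its modulus is at most $|u|N/2$ for large $C$. Average (29) and use the concavity of $x^{1/24}$. ∎

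Finally we verify that finite temperature implies nonzero energy density. This also shows that Theorem 1 applies to exponentially many eigenstates. The argument is similar to the lower bound for the SYK spectral edge in [15].

**Theorem 4.** *Assume (A1)–(A3). There is $c_0>0$ such that, for $0<\beta_0\le c_0$ and $N\ge N_0(k,\delta,\beta_0)$, the following hold with probability at least $1-2e^{-N}$.*

*(a) Every Gibbs state $\rho_\beta\propto e^{-\beta H}$ on the $(m_1,m_2)$ space with $|\beta|\ge\beta_0$ has $E_R(\rho_\beta)\ge c\beta_0^{24}N$.*

*(b) At least $d\,e^{-C\beta_0N}$ eigenvalues, including the lowest, have $u\le-c\beta_0$. All their eigenvectors have $S\ge c\beta_0^{24}N$.*

*Proof.* Since $\|\sum f_xc_x^\dagger\|=\|f\|$, every state $\rho$ and word $w$ satisfy $\sum_x|\operatorname{tr}\rho\,c_x^\dagger w|^2\le1$. So for each fixed $\rho$,

$$
\overline{[\operatorname{tr}\rho H(i,j)]^2}\le1. \tag{32}
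$$

Write $V=\sum_\mu g_\mu V_\mu$ with independent real standard Gaussians $g_\mu$ and Hermitian $V_\mu$. By (7) and (A1)–(A2), $\sum V_\mu^2\ge cN$. For $0\le\vartheta\le1$, put

$$
H_\vartheta=H_0+\vartheta V,\qquad F(\vartheta)=\ln\big\langle e^{-\beta_0(H_\vartheta-E_c)}\big\rangle^{m_1,m_2}.
$$

Let $\langle\cdot\rangle$ be the corresponding Gibbs average, with Boltzmann weights $b_n$. Gaussian integration by parts gives

$$
\overline{F'(\vartheta)}=\beta_0^2\vartheta\sum_\mu\overline{(V_\mu,V_\mu)-\langle V_\mu\rangle^2},\qquad
(X,X)=\sum_{n,n'}|X_{nn'}|^2\frac{b_n-b_{n'}}{\ln b_n-\ln b_{n'}} .
$$

The quotient is read as $b_n$ when the weights coincide. The inequality $\coth x\le1/x+x/3$ for $x>0$ implies

$$
(X,X)\ge\langle X^2\rangle-\frac{\beta_0}{12}\big\langle[X,[H_\vartheta,X]]\big\rangle .
$$

The sum $\sum_\mu[V_\mu,[H_\vartheta,V_\mu]]$ is the average of $[V',[H_\vartheta,V']]$ over an independent copy $V'$. By (17), its mean norm is at most $CN$. By (32), $\sum\langle V_\mu\rangle^2\le C$. Thus

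$$
\overline{F'(\vartheta)}\ge\beta_0^2\vartheta\,(cN-C\beta_0N-C).
$$

Jensen's inequality gives $\overline{F(0)}\ge0$. So $\overline{F(1)}\ge3c_2\beta_0^2N$ for some $c_2>0$, if $c_0$ is small.

By (32), $F(1)$ is a $C\beta_0$-Lipschitz function of all the Gaussian variables. Gaussian concentration gives

$$
F(1)\ge2c_2\beta_0^2N \tag{33}
$$

except with probability $e^{-c\beta_0^2N^2}$.

The logarithm of the normalized partition function is convex in $\beta$ and vanishes at $\beta=0$. Hence (33) implies $u(\rho_\beta)\le-2c_2\beta_0$ for all $\beta\ge\beta_0$. The same argument for $-H$ covers $\beta\le-\beta_0$. On $\mathcal G$, part (a) now follows from Theorem 3(a).

For (b), the eigenvalues with $u>-c_2\beta_0$ contribute at most $d\,e^{c_2\beta_0^2N}$ to $\operatorname{tr}e^{-\beta_0(H-E_c)}$. By (33), the others contribute at least $d$ when $N$ is large. By (19), each contributes at most $e^{C\beta_0N}$. This gives the count, and Theorem 1 gives the entropy bound. ∎

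Part (a) contrasts with spin Hamiltonians of bounded interaction degree, whose Gibbs states are separable above a fixed temperature [28].

## VII. Conclusions

For two fermion species at finite filling, a random $\pi\nu$ force of fixed rank and fixed strength gives every eigenstate at nonzero energy density an extensive entanglement between the species. Such an eigenstate cannot be approximated by subexponentially many proton–neutron factors. This holds already for two-body forces, and in the presence of mean fields and pairing. It extends to stationary states and to time averages starting from any state of nonzero energy density.

Three limitations remain.

1. The volume law is not proved for eigenstates with $E-E_c=o(N)$. For stationary states some restriction is necessary, since the maximally mixed state is separable. Inequality (29) applies equally to pure and mixed states, so central eigenstates require a different argument.
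2. The exponent 24 and the constants have not been optimized. The results are asymptotic and do not conflict with the low entanglement found for realistic forces in small shells [9,10].
3. The dilute limit, growing $k$ and bosons are not treated. For bosons, Lemma 3 fails because many particles can occupy the same combination of replicas.

## References

[1] J. B. French and S. S. M. Wong, Phys. Lett. B **33**, 449 (1970).

[2] O. Bohigas and J. Flores, Phys. Lett. B **34**, 261 (1971).

[3] K. K. Mon and J. B. French, Ann. Phys. (N.Y.) **95**, 90 (1975).

[4] V. K. B. Kota, *Embedded Random Matrix Ensembles in Quantum Physics* (Springer, 2014).

[5] M. Vyas and V. K. B. Kota, *Two species $k$-body embedded Gaussian unitary ensembles: $q$-normal form of the eigenvalue density*, arXiv preprint (June 2023).

[6] V. K. B. Kota, N. D. Chavda and M. Vyas, arXiv:2606.29210.

[7] J. Tall and S. Tomsovic, arXiv:2604.14522.

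[8] T. Papenbrock and D. J. Dean, Phys. Rev. C **67**, 051303 (2003).

[9] C. W. Johnson and O. C. Gorton, *Proton-neutron entanglement in the nuclear shell model*, arXiv:2210.14338.

[10] *A weak entanglement approximation for nuclear structure: review and recent developments*, arXiv:2509.12549.

[11] B. Vahedian Ghaffari, Z. Kang, K. Singh, Y. Yauk and L. Hackl, *Typical volume-law entanglement between particle species*, arXiv:2611.35170.

[12] Y. He, *On eigenvectors of the SYK model*, arXiv:2609.35024.

[13] L. Benigni and G. Cipolloni, arXiv:2608.03771.

[14] M. B. Hastings and R. O'Donnell, in *Proceedings of the 54th ACM Symposium on Theory of Computing* (2022), p. 776.

[15] E. R. Anschuetz, C.-F. Chen, B. T. Kiani and R. King, arXiv:2408.15699.

[16] M. Nanda and D. Wang, *An uncertainty principle for entanglement*, arXiv:2609.39126, Appendix D.

[17] E. Mourre, Commun. Math. Phys. **78**, 391 (1981).

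[18] V. Bach, J. Fröhlich, I. M. Sigal and A. Soffer, Commun. Math. Phys. **207**, 557 (1999).

[19] D. A. Roberts, D. Stanford and A. Streicher, J. High Energy Phys. **06** (2018) 122.

[20] A. C. Doherty, P. A. Parrilo and F. M. Spedalieri, Phys. Rev. A **69**, 022308 (2004).

[21] F. G. S. L. Brandão and A. W. Harrow, Commun. Math. Phys. **342**, 47 (2016).

[22] V. Vedral and M. B. Plenio, Phys. Rev. A **57**, 1619 (1998).

[23] L. Benet, T. Rupp and H. A. Weidenmüller, Ann. Phys. (N.Y.) **292**, 67 (2001).

[24] V. K. B. Kota, J. Math. Phys. **46**, 033514 (2005).

[25] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

[26] F. S. Chang, J. B. French and T. H. Thio, Ann. Phys. (N.Y.) **66**, 137 (1971).

[27] A. Okounkov and A. Vershik, Selecta Math. (N.S.) **2**, 581 (1996).

[28] A. Bakshi, A. Liu, A. Moitra and E. Tang, *High-temperature Gibbs states are unentangled and efficiently preparable*, arXiv:2403.16850.
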